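\documentclass[final,10pt,authoryear]{elsarticle}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\cdet}{\operatorname{det}_{*}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
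\title{Linear Observers Recover at Most $(p+1)n$ Koopman Observables of a Strongly Accessible Analytic Control System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Output-feedback controllers built on additive Koopman models often update the lifted state with a linear observer. The Gramian of an approximate model does not determine which lifted coordinates such an observer can recover, or how accurately. This paper answers both questions for real-analytic control-affine systems that have an equilibrium and are strongly accessible on a simply connected domain. The error is the worst case over bounded inputs on a finite horizon. The estimate may be any linear functional of the recorded input and output, plus an arbitrary function of the initial state. For $n$ states and $p$ outputs, we construct a space of observables of dimension at most $(p+1)n$, and this bound is sharp. We prove that the least noise-free error for every bounded Borel observable is equivalent to its uniform distance from that space, modulo constants. The equivalence constants depend on the system and the operating region, but not on the observable or the order of the observer. Under white measurement noise, we determine the least error up to constants of the same kind. It follows that the squared error for a covariance-normalized state-based lift grows at least linearly with its dimension beyond $(p+1)n$. Moreover, unsaturated time-invariant linear observers can reproduce an analytic state feedback, from rest and without noise, exactly when its components lie in this space. For the controlled Duffing oscillator, the space is spanned by $x_1$, $x_2$, $x_1^3$, and $x_1^2x_2$. Their least errors at noise intensity $\varepsilon$ have orders $\varepsilon^{4/9}$, $\varepsilon^{3/9}$, $\varepsilon^{2/9}$, and $\varepsilon^{1/9}$, whereas a nonlinear window encoder attains $O(\varepsilon^{1/2})$ for every Lipschitz observable.
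\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Koopman methods replace the state of a nonlinear system by a list of observables whose evolution is approximately linear. With a constant input matrix, the resulting model can be passed to linear predictive control \citep{korda2018}. When only an output is measured, the lifted state can be updated by a Luenberger observer or a Kalman filter \citep{surana2016}. The observables are a design choice, so it is natural to ask for the lift that such an observer recovers best.

\citet{bartzioka2026} pursue this question by learning. They encode a finite input-output window and maximize a log-determinant criterion of the observability Gramian in covariance-normalized coordinates. For a controlled Duffing oscillator, the criterion improves, but observer-based estimation and tracking do not. Applying the encoder again at every sample reduces the prediction and tracking errors by a factor of about three. They conclude by asking for observability criteria that reflect the model error and the estimator in use. The most direct such criterion is the least error with which any linear observer, driven by the nonlinear plant itself, recovers a given observable. We determine this quantity for all bounded observables at once, up to constants that depend on the plant and its operating region.

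Known obstructions concern the model. Exact immersion into a linear system was characterized by \citet{claude1983}. \citet{shang2026} and \citet{heeg2026} show how restrictive exact additive Koopman models are, and the latter also analyze their modelling bias. These results do not limit an observer, because measurements can compensate for a wrong model. Indeed, the Duffing oscillator has no informative exact additive lift \citep[Proposition~5]{bartzioka2026}, yet four of its observables can be recovered with arbitrary accuracy. For autonomous systems, observability conditions and linear observers on infinite-dimensional spaces have been developed by \citet{mohet2025} and \citet{tang2026}, and linear prediction from delayed outputs has been studied by \citet{koltai2024}. For controlled systems, \citet{strasser2026} obtain closed-loop guarantees by lifting a window and using a bilinear surrogate, without a linear observer. We are not aware of an earlier characterization of what linear observers of unrestricted order can estimate on a controlled nonlinear plant.

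The constructive part of our analysis uses familiar ideas. Treating a nonlinear term as an unknown input underlies unknown-input observers \citep{hautus1983} and extended high-gain observers \citep{freidovich2008}, and the associated balance of bias and noise is that of numerical differentiation \citep{vasiljevic2008}. Vanishing estimation error at vanishing noise was characterized for linear plants by \citet{kwakernaak1972} and for optimal nonlinear filters by \citet{vanhandel2009}. Our main result is a converse: up to a constant factor, no linear observer on any lift does better than one unknown-input estimator on a lift determined by the plant. Three further ideas are borrowed. The formal series of Section~\ref{sec:lift} was used by \citet{isidori1984} for input-output linearization. The risk of an affine estimator is known to be governed by the convex hull of the signal class \citep{donoho1994,cai2004}, which suggests working with signed ensembles of trajectories. Finally, we eliminate the unknown filter through a determinant that extends the cross-relation of blind channel identification \citep{xu1995}.

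All results concern analytic, strongly accessible systems on a finite horizon, as specified in Assumptions~\ref{ass:system} and~\ref{ass:region}. The contributions are the following.
\begin{enumerate}
\item A space $\V$ of observables, defined through Lie derivatives, whose dimension is at most $(p+1)n$ (Proposition~\ref{prop:dimension}). The bound is attained for all $n$ and $p$. A basis of $\V$ obeys an additive model with an unknown input that is left invertible from the output (Proposition~\ref{prop:realization}).

\item Matching upper and lower bounds on the least worst-case error of linear estimation, uniform in the observable and in the noise intensity (Theorem~\ref{thm:main}). Without noise, this error is equivalent to the distance from $\R+\V$. For every covariance-normalized state-based lift of dimension $N$, the squared error is therefore at least a fixed positive multiple of $N-(p+1)n$, whatever the nominal Gramian (Corollary~\ref{cor:whitened}).

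\item For time-invariant observers started from rest, an explicit lower bound computed from at most $m+p+1$ trajectories, where $m$ is the number of inputs (Proposition~\ref{prop:test}). In the same setting, without noise or saturation, an analytic state feedback can be reproduced by such observers if and only if its components belong to $\V$ (Theorem~\ref{thm:feedback}).
\end{enumerate}

Section~\ref{sec:problem} defines the estimation problem. Section~\ref{sec:lift} constructs the lift and an estimator for it, and Section~\ref{sec:converse} proves the converse. Section~\ref{sec:control} treats time-invariant observers and feedback. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusions} discusses the scope of the results.

\section{Problem formulation and preliminaries}
\label{sec:problem}

\subsection{Problem formulation}

The plant is
\begin{equation}\label{eq:plant}
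\dot x=f(x)+g(x)u,\qquad y=h(x),
\end{equation}
with $x\in\X\subseteq\R^n$, $u\in\U\subset\R^m$, $y\in\R^p$, and $g=[\,g_1\ \cdots\ g_m\,]$. We write $L_X$ for the Lie derivative along a vector field $X$, and $L_g\psi$ for the row $[\,L_{g_1}\psi\ \cdots\ L_{g_m}\psi\,]$.

\begin{assumption}[System]\label{ass:system}
The set $\X$ is open, connected, and simply connected, and it contains the origin. The maps $f,g,h$ are real analytic, with $f(0)=0$ and $h(0)=0$. The Lie algebra $\mathfrak L$ generated by the fields $\ad_f^ig_j$, $i\ge0$, spans $\R^n$ at every point of $\X$.
\end{assumption}

\begin{assumption}[Operating region]\label{ass:region}
The set $\U$ is compact and convex, and contains $[-\delta,\delta]^m$ for some $\delta>0$. The set $\X_0\subset\X$ is compact and connected, and contains the origin. For a fixed $T>0$, all trajectories with $x(0)\in\X_0$ and measurable $u:[0,T]\to\U$ exist on $[0,T]$ and stay in one compact subset of $\X$.
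\end{assumption}

The rank condition is that of strong accessibility. The last requirement of Assumption~\ref{ass:region} always holds for small $T$. We call these trajectories \emph{admissible} and denote the set of their terminal states $x(T)$ by $\Reach$. Observability of~\eqref{eq:plant} is not assumed.

\subsection{Linear recovery of observables}

The input is known, and the measurement is $\dd Y=h(x)\,\dd t+\sqrt\varepsilon\,\dd W$, where $W$ is a standard Brownian motion in $\R^p$ and $0\le\varepsilon<1$. Averages over intervals of length $\Delta t$ then have noise variance $\varepsilon/\Delta t$.

\begin{definition}[Least error of linear estimation]
A \emph{linear estimate} has the form
\begin{equation}\label{eq:estimate}
\hat\psi=k_0(x(0))+\int_0^Tk_y(T-t)\,\dd Y(t)+\int_0^Tk_u(T-t)u(t)\,\dd t,
\end{equation}
where $k_0:\X_0\to\R$ is arbitrary and $k_y,k_u$ are square-integrable row vectors. For a bounded Borel function $\psi:\Reach\to\R$, its \emph{bias} is $\beta=\sup|\psi(x(T))-\mathbb E\hat\psi|$, the supremum being over admissible trajectories. The least worst-case root-mean-square error is
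\begin{equation}\label{eq:risk}
\Err_\varepsilon(\psi):=\inf_{k_0,k_y,k_u}\bigl(\beta^2+\varepsilon\norm{k_y}_{L^2(0,T)}^2\bigr)^{1/2}.
\end{equation}
We call $\psi$ \emph{recoverable} if $\Err_0(\psi)=0$.
\end{definition}

Every linear readout of a lifted Luenberger observer or Kalman filter has the form~\eqref{eq:estimate}. Its order and matrices are arbitrary, and its gain may vary with time. Initialization by a nonlinear window encoder is covered as well: fixing one past for each initial state and averaging over the past noise gives a function $k_0$, without increasing the error. Data-dependent gains, bilinear observers, and nonlinear readouts are not of this form.

The map $\Err_\varepsilon$ is a seminorm, and constant estimates show that
\begin{equation}\label{eq:trivial}
\Err_0(\psi)\le\Err_\varepsilon(\psi)\le\norm{\psi}_{\Reach}:=\min_{c_0\in\R}\ \sup_{x\in\Reach}|\psi(x)-c_0|.
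\end{equation}

\subsection{Notation and standard results}

The relations $\lesssim$ and $\asymp$ hide positive constants that depend only on $f,g,h,\X,\X_0,\U,T$, unless stated otherwise. The unit vectors of $\R^m$ are $e_j$, and $\varepsilon^\infty:=0$. A strictly proper rational function is identified with its impulse response. Convolution of signals that vanish for negative time is denoted by $*$, so that $1*u$ is the integral of $u$. For a square matrix with entries in $L^1(0,t)$, $\cdet$ is the determinant with products replaced by convolutions. It is multilinear and continuous in $L^1$. Since convolution is commutative, it is unchanged when a convolution combination of the other rows is added to a row.

We use two published results.
\begin{enumerate}
\item[(F1)] Under Assumption~\ref{ass:system}, for every $x\in\X$ and every small $t>0$, the points reached from $x$ at exactly time $t$ by piecewise-constant inputs with values in $\{0,\delta e_1,\ldots,\delta e_m\}$ form a set with nonempty interior \citep{sussmann1972}. Appending a zero input extends this to every $t$ for which the trajectories exist.
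\item[(F2)] A strictly proper rational $p\times r$ matrix of rank $r$ can be written as $U\col(\operatorname{diag}(s^{-\nu_1},\ldots,s^{-\nu_r}),0)\,Q$, where the $\nu_i$ are positive integers and $U,Q$ are proper rational matrices with proper inverses \citep{vardulakis1982}.
\end{enumerate}
Assumptions~\ref{ass:system} and~\ref{ass:region} are in force from now on.

\section{The maximal recoverable lift}
\label{sec:lift}

\subsection{Definition and dimension}

Let $\K=\R((s^{-1}))$ be the field of real formal Laurent series with finitely many positive powers of $s$. To an analytic function $\psi$ on $\X$ we attach the formal series
\begin{equation}\label{eq:series}
S_\psi:=\sum_{i\ge0}\bigl(L_gL_f^i\psi\bigr)\,s^{-i-1}.
\end{equation}
Its coefficients are the Markov parameters from $u$ to $\psi$, and they generally depend on the state. Let $\bar S_\psi$ be the same series with each coefficient taken modulo constant rows. Laurent series with such coefficients form a vector space over $\K$.

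\begin{definition}[The space $\V$]
Let $\mathcal M$ be the span over $\K$ of $\bar S_{h_1},\ldots,\bar S_{h_p}$, and let $r\le p$ be its dimension. Define the real vector space
\[
\V:=\{\psi\text{ analytic on }\X:\ \psi(0)=0,\ \bar S_\psi\in\mathcal M\}.
\]
For $l\ge0$, let $\V_l$ consist of those $\psi\in\V$ for which $L_gL_f^i\psi$ is constant for all $i<l$.
\end{definition}

The components of $h$ belong to $\V$. Moreover,
\begin{equation}\label{eq:closure}
\psi\in\V_1\quad\Longrightarrow\quad\bar S_{L_f\psi}=s\bar S_\psi\ \text{ and }\ L_f\psi\in\V.
\end{equation}
Proposition~\ref{prop:test} will describe $\V$ in terms of signals: its elements are the observables tied to $u$ and $y$ by a linear differential equation with constant coefficients.

\begin{proposition}[Dimension bound]\label{prop:dimension}
The dimension $N_\star$ of $\V$ satisfies $N_\star\le(r+1)n\le(p+1)n$.
\end{proposition}

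\begin{proof}
We first show that $\dim\V_l/\V_{l+1}\le r$. Take elements of $\V_l$ that are independent modulo $\V_{l+1}$. Their series $\bar S$ begin with the power $s^{-l-1}$, and the coefficients of this power are independent over $\R$. In a nontrivial relation over $\K$ between these series, the highest power of $s$ would give a nontrivial real relation between those coefficients. The series are therefore independent in $\mathcal M$, and there are at most $r$ of them.

It remains to show that $\dim\V_n\le n$. Let $\psi\in\V_n$ have zero gradient at the origin. The operator identity
\begin{equation}\label{eq:binomial}
L_{\ad_f^ig_j}=\sum_{l=0}^i(-1)^l\binom il L_f^{i-l}L_{g_j}L_f^l
\end{equation}
shows that $L_{\ad_f^ig_j}\psi$ is constant for $i<n$. It vanishes at the origin, hence everywhere. Let $\mathcal D_l$ be the span of the fields $\ad_f^ig_j$, $i<l$, over the fraction field of the analytic functions on $\X$. These spaces increase and have dimension at most $n$, so $\mathcal D_{l+1}=\mathcal D_l$ for some $l\le n$. By the Leibniz rule, $\mathcal D_l$ is then invariant under $\ad_f$ and contains every $\ad_f^ig_j$. Thus all generators of $\mathfrak L$, and hence all their brackets, annihilate $\psi$. The rank condition gives $\psi=0$. Consequently, $\psi\mapsto\nabla\psi(0)$ is injective on $\V_n$.
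\end{proof}

\subsection{Realization with an unknown input}

Let $\Psi_\star:\X\to\R^{N_\star}$ list a basis of $\V$, and let the column $\sigma$ list a basis of a complement of $\V_1$ in $\V$. Put
\[
d(x,u):=L_f\sigma(x)+L_g\sigma(x)u,
\]
which is the time derivative of $\sigma(x)$. It is uniformly bounded on admissible trajectories.

\begin{proposition}[Left-invertible realization]\label{prop:realization}
The column $\sigma$ has $r$ entries. There are constant matrices such that $z=\Psi_\star(x)$ satisfies
\begin{equation}\label{eq:realization}
\dot z=Az+Bu+Ed,\qquad y=Cz
\end{equation}
along every trajectory in $\X$, and $G(s):=C(sI-A)^{-1}E$ has rank $r$.
\end{proposition}

\begin{proof}
Write $\Psi_\star=\Psi_1+E\sigma$, where the entries of $\Psi_1$ lie in $\V_1$. Then $B:=L_g\Psi_1$ is constant, and~\eqref{eq:closure} gives $L_f\Psi_1=A\Psi_\star$ for some $A$. Also, $h=C\Psi_\star$ for some $C$. This proves~\eqref{eq:realization}. By~\eqref{eq:closure}, $s\bar S_{\Psi_\star}=A\bar S_{\Psi_\star}+Es\bar S_\sigma$, so
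\begin{equation}\label{eq:factor}
\bar S_{\Psi_\star}=(sI-A)^{-1}E\,s\bar S_\sigma,\qquad \bar S_h=G\,s\bar S_\sigma.
\end{equation}
The entries of $\bar S_h$ span a space of dimension $r$, so $G$ has rank at least $r$. It has $\dim\V/\V_1\le r$ columns.
\end{proof}

If $r=0$, the term $Ed$ is absent and~\eqref{eq:realization} is an exact additive lift. Otherwise, the whole model error is carried by $r$ signals that the output determines by linear inversion.

\subsection{Estimation on the lift}

For $c\in\R^{N_\star}$, let $P_c(s):=c^\top(sI-A)^{-1}E$. Let $z^0$ solve $\dot z^0=Az^0+Bu$ with $z^0(0)=\Psi_\star(x(0))$, and estimate $c^\top\Psi_\star$ by
\begin{equation}\label{eq:uio}
\hat\psi=c^\top z^0(T)+\int_0^Tk(T-t)\bigl(\dd Y(t)-Cz^0(t)\,\dd t\bigr).
\end{equation}
This is a linear estimate, and its mean error is $((P_c-k*G)*d)(T)$. Hence
\begin{equation}\label{eq:upper}
\Err_\varepsilon(c^\top\Psi_\star)\lesssim J_T(c),\qquad
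J_t(c):=\inf_k\Bigl\{\norm{P_c-k*G}_{L^1(0,t)}+\sqrt\varepsilon\,\norm{k}_{L^2(0,t)}\Bigr\}.
\end{equation}
Let $\nu_1,\ldots,\nu_r$ be the integers that (F2) associates with $G$.

\begin{lemma}[Noise exponents]\label{lem:exponents}
The basis $\Psi_\star$ and exponents $\alpha_1,\ldots,\alpha_{N_\star}$ can be chosen so that, for each $t\in(0,T]$,
\[
J_t(c)\asymp\sum_{i=1}^{N_\star}\varepsilon^{\alpha_i}|c_i|,
\]
with constants that may depend on $t$ but not on $c$ or $\varepsilon$. Each exponent is $\infty$, $1/2$, or $l/(2\nu+1)$ for an integer $1\le l\le\nu$ and some $\nu\in\{\nu_1,\ldots,\nu_r\}$. For $\varepsilon>0$, the upper bound is attained by a strictly proper rational $k$ whose degree is bounded independently of $c$ and $\varepsilon$.
\end{lemma}

\begin{proof}
The case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$, so assume $\varepsilon>0$. The factors $U,Q$ in (F2) and their inverses act boundedly on $L^1(0,t)$ and $L^2(0,t)$. Multiply $P_c-k*G$ by $Q^{-1}$ and take $kU$ as the new variable. Up to constants, $J_t(c)$ becomes a sum of $r$ scalar problems
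\[
I(\xi):=\inf_\kappa\bigl\{\norm{\xi-s^{-\nu}*\kappa}_{L^1}+\sqrt\varepsilon\,\norm\kappa_{L^2}\bigr\},
\]
where $\nu=\nu_i$ and $\xi$ is the $i$th entry of $P_cQ^{-1}$. The function $\xi$ varies in a finite-dimensional space of exponential polynomials, on which we fix any norm. We claim that
\begin{equation}\label{eq:scalar}
I(\xi)\asymp\sum_{l=1}^{\nu}\varepsilon^{l/(2\nu+1)}|\xi^{(l-1)}(0)|+\sqrt\varepsilon\,\norm\xi.
\end{equation}
Set $b=t\,\varepsilon^{1/(2\nu+1)}$, so that $b^{\nu+1/2}\asymp\sqrt\varepsilon$.

For the lower bound, let $\zeta=\xi-s^{-\nu}*\kappa$. Its derivatives of order below $\nu$ at zero are those of $\xi$, and $\zeta^{(\nu)}=\xi^{(\nu)}-\kappa$. Taylor's formula and the equivalence of norms on polynomials of degree below $\nu$, rescaled to $(0,b)$, give
\[
\sum_{l=1}^\nu b^l|\zeta^{(l-1)}(0)|\lesssim\norm\zeta_{L^1(0,b)}+b^{\nu+1/2}\norm{\zeta^{(\nu)}}_{L^2(0,b)}.
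\]
Together with $\norm\xi\lesssim\norm\zeta_{L^1}+\norm\kappa_{L^2}$, this proves the lower bound in~\eqref{eq:scalar}.

For the upper bound, choose $\chi_1,\ldots,\chi_\nu$, each the product of $\exp(-\,\cdot\,)$ and a polynomial of degree below $\nu$, such that the matrix $[\chi_l^{(l'-1)}(0)]_{l,l'=1}^\nu$ is the identity. Take
\[
\zeta=\sum_{l=1}^\nu\xi^{(l-1)}(0)\,b^{l-1}\chi_l(\,\cdot\,/b),\qquad\kappa=(\xi-\zeta)^{(\nu)}.
\]
Then $\xi-s^{-\nu}*\kappa=\zeta$, and both $\norm\zeta_{L^1}$ and $b^{\nu+1/2}\norm{\zeta^{(\nu)}}_{L^2}$ are $\lesssim\sum_lb^l|\xi^{(l-1)}(0)|$. This proves~\eqref{eq:scalar}. Setting the other $p-r$ entries of $kU$ to zero gives a rational $k$ of bounded degree.

Thus $J_t(c)$ is equivalent to a finite sum of terms $\varepsilon^\alpha|\lambda(c)|$, with linear functionals $\lambda$ that do not depend on $t$ or $\varepsilon$. Order the terms by increasing $\alpha$, and delete each one whose functional is a combination of earlier functionals. The deleted terms are dominated by the others, since $\varepsilon<1$. Complete the remaining functionals to a basis, assign the exponent $\infty$ to those added, and use this basis as coordinates for $c$.
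\end{proof}

We keep this basis from now on. By~\eqref{eq:upper} and Lemma~\ref{lem:exponents}, every element of $\R+\V$ is recoverable. Adding such an element to an observable therefore leaves $\Err_0$ unchanged.

\section{Accuracy of arbitrary linear observers}
\label{sec:converse}

The estimate~\eqref{eq:uio} treats $d$ as an arbitrary bounded signal, although $d$ is a known function of the state and input. A larger lift is an attempt to use this knowledge. We show that a linear estimate can gain at most a constant factor from it, because signed combinations of true trajectories can realize any small bounded pair $(u,d)$ on a short interval.

\subsection{Signed ensembles of trajectories}

Let $q=m+r$ and write $w(x,u):=\col(u,d(x,u))=w_0(x)+w_1(x)u\in\R^q$. Set $t_0=T/(q+2)$. By (F1), there are concentric open balls $O_0\Subset O_1\Subset O_2$ whose points can all be reached from the origin at time $t_0$. Since the state can wait at the origin, these points can be reached at every time in $[t_0,T]$. In particular, $O_2\subseteq\Reach$.

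Let $\varphi_v^t$ be the flow under the input $v$. Choose $\tau\in(0,t_0]$ so small that, for times up to $\tau$, trajectories from $O_0$ stay in a compact subset of $O_1$ and trajectories from $O_1$ stay in a compact subset of $O_2$. An \emph{experiment} is a pair $(\rho,v)$ with a signed weight $\rho\in C_c^\infty(O_1)$ and a measurable input $v:[0,\tau]\to\U$. The response of a function $\theta(x,u)$ is
\begin{equation}\label{eq:response}
\Delta_{\rho,v}\theta(t):=\int\rho(x)\bigl[\theta(\varphi_v^t(x),v(t))-\theta(\varphi_0^t(x),0)\bigr]\dd x,\qquad0\le t\le\tau.
\end{equation}
For experiments $(\rho_a,v_a)$ we abbreviate this to $\Delta_a\theta$. If $\theta$ depends only on the state, a change of variables expresses~\eqref{eq:response} as the integral of $\theta$ against the difference of two transported weights. The response is thus defined for $\theta\in L^\infty(O_2)$.

\begin{lemma}[Steering the ensemble response]\label{lem:steering}
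After decreasing $\tau$, there are $\eta>0$, weights $\rho_1,\ldots,\rho_q\in C_c^\infty(O_0)$, and indices $j_1,\ldots,j_q$ with the following properties. The matrix $M$ with columns $\int\rho_aw_1e_{j_a}\dd x$ is invertible. For every measurable $\omega:[0,\tau]\to\R^q$ with $\norm\omega_\infty\le\eta$, there are inputs $v_1,\ldots,v_q$ with values in $\U$ such that
\[
\sum_{a=1}^q\Delta_aw=\omega\quad\text{a.e. on }[0,\tau].
\]
\end{lemma}

\begin{proof}
Suppose that a row $[\,\lambda_u\ \lambda_d\,]$ annihilates $w_1=\col(I_m,L_g\sigma)$ on $O_0$. By analyticity, $L_g(\lambda_d\sigma)=-\lambda_u$ on $\X$. Hence $\lambda_d\sigma\in\V_1$, which forces $\lambda_d=0$ and then $\lambda_u=0$. The vectors $w_1(x)e_j$, $x\in O_0$, therefore span $\R^q$. Select a basis among them, and let the $\rho_a$ approximate point masses at the selected points. Then $M$ is invertible.

Use $v_a(t)=b_a(t)e_{j_a}$, where $b$ lies in the closed ball of radius $\delta$ in $L^\infty(0,\tau;\R^q)$. Then $\sum_a\Delta_aw=Mb+\mathcal N(b)$, where
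\[
\mathcal N(b)(t)=\sum_a\int\rho_a\Bigl[w_0\circ\varphi_{v_a}^t-w_0\circ\varphi_0^t+\bigl(w_1\circ\varphi_{v_a}^t-w_1\bigr)e_{j_a}b_a(t)\Bigr]\dd x.
\]
We have $|\varphi_v^t(x)-x|\lesssim t$, and Gronwall's inequality gives $|\varphi_v^t(x)-\varphi_{v'}^t(x)|\lesssim t\norm{v-v'}_\infty$. Thus $\mathcal N(0)=0$, and $\mathcal N$ has Lipschitz constant $O(\tau)$ on the ball. For small $\tau$ and $\eta=\delta/(2\norm{M^{-1}})$, the map $b\mapsto M^{-1}(\omega-\mathcal N(b))$ is a contraction of the ball into itself. Its fixed point gives the inputs.
\end{proof}

Now fix a linear estimate with bias $\beta$ for $\psi$. Consider two admissible trajectories that agree, together with their inputs, up to time $T-t$. Denote differences between them by $\Delta$, with time measured from $T-t$. The terms $k_0$ cancel. By~\eqref{eq:realization}, $\Delta y=G_u*\Delta u+G*\Delta d$, where $G_u=C(sI-A)^{-1}B$. Therefore
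\begin{equation}\label{eq:pair}
|\Delta\psi(t)-(\Lambda*\Delta w)(t)|\le2\beta,\qquad\Lambda:=[\,k_u+k_y*G_u\ \ \ k_y*G\,].
\end{equation}
For $t\le\tau$, every point of $O_1$ can be reached at time $T-t$. Integrating~\eqref{eq:pair} against a weight gives, for every experiment,
\begin{equation}\label{eq:ensemble}
|\Delta_{\rho,v}\psi(t)-(\Lambda*\Delta_{\rho,v}w)(t)|\le2\beta\norm\rho_{L^1},\qquad0\le t\le\tau.
\end{equation}
In particular, the inputs that Lemma~\ref{lem:steering} assigns to $\omega$ satisfy
\begin{equation}\label{eq:steered}
\Bigl|\sum_{a=1}^q\Delta_a\psi(\tau)-(\Lambda*\omega)(\tau)\Bigr|\lesssim\beta.
\end{equation}

The next result shows that an accurately estimated observable is controlled on all of $\Reach$ by its smooth averages on $O_1$. Define
\[
|\psi|_*:=\sup\Bigl\{\Bigl|\int\psi\rho\,\dd x\Bigr|:\ \rho\in C_c^1(O_1),\ \norm\rho_{C^1}\le1\Bigr\}.
\]

\begin{lemma}[Control by smooth averages]\label{lem:weak}
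Every bounded Borel function $\psi$ on $\Reach$ satisfies $\norm\psi_\Reach\lesssim\Err_0(\psi)+|\psi|_*$.
\end{lemma}

\begin{proof}
Take a linear estimate with bias $\beta$. The weights of Lemma~\ref{lem:steering}, transported over time $\tau$, are supported in $O_1$. They are bounded in $C^1$ uniformly in the input, because the flows and their inverses have uniformly bounded first and second derivatives there. Hence $|\Delta_a\psi(\tau)|\lesssim|\psi|_*$. Taking the supremum over $\omega$ in~\eqref{eq:steered} yields
\[
\norm\Lambda_{L^1(0,\tau)}\lesssim\beta+|\psi|_*.
\]
Let $\Reach'$ be the set of admissible states at time $T-\tau$. For $x\in\Reach'$, let $\Reach(x)$ be the set reached from $x$ after time $\tau$. Since $w$ is bounded, \eqref{eq:pair} bounds the oscillation of $\psi$ on each $\Reach(x)$ by a fixed multiple of $\beta+|\psi|_*$. It remains to join these sets by chains of bounded length.

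Fix $x\in\Reach'$. For each finite sequence of input values in (F1), the endpoint is a smooth function of the positive durations, whose sum is $\tau$. The images of these countably many maps cover an open set. By Sard's theorem, one of the maps is a submersion at some point. The implicit function theorem then gives a neighbourhood of $x$ from all of whose points one common endpoint can be reached in time $\tau$.

The set $\Reach'$ is compact and connected. Indeed, it is a continuous image of the product of $\X_0$ and the convex, weak-$*$ compact set of inputs. Cover it by finitely many of the relatively open neighbourhoods just obtained. If two of them meet at $x$, both common endpoints lie in $\Reach(x)$. By connectedness, any two neighbourhoods are linked by a sequence of such intersections. Finally, each point of $\Reach$ shares some $\Reach(x)$ with one of the common endpoints. The cover does not depend on $\psi$, so $\norm\psi_\Reach\lesssim\beta+|\psi|_*$. Take the infimum over estimates.
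\end{proof}

\subsection{Noise-free recovery}

The kernels of increasingly accurate estimates need not converge. The following condition does not contain them and is preserved by weak limits of observables.

\begin{lemma}[Vanishing response determinants]\label{lem:determinant}
Let $\psi\in L^\infty(O_2)$. Suppose that, for any $q+1$ experiments,
\begin{equation}\label{eq:determinant}
\cdet\bigl[\col(\Delta_a\psi,\Delta_aw)\bigr]_{a=0}^q=0\quad\text{on }[0,\tau].
\end{equation}
Then $\psi$ agrees almost everywhere on $O_1$ with an element of $\R+\V$.
\end{lemma}

\begin{proof}
We first pass to formal series. Convolve each of the last $q$ rows with $1$. For an experiment $(\rho,v)$, these rows become $(\int\rho)(1*v)$ and $\Delta_{\rho,v}\sigma$. Let $v$ equal $\delta e_j$ on $[0,\lambda]$ and zero afterwards. Divide the column by $\delta\lambda$ and let $\lambda\downarrow0$. The input rows tend to the constant $(\int\rho)e_j$. For $\theta\in L^\infty(O_2)$, differentiation of the transported weight with respect to $\lambda$ shows that the scaled response converges, boundedly and for every $t>0$, to
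\[
F(t)=-\int\theta(\varphi_0^t(x))\operatorname{div}(\rho g_j)(x)\,\dd x.
\]
Moving the flow onto the test function shows that $F$ is smooth on $[0,\tau]$, with $F^{(i)}(0)=\langle L_{g_j}L_f^i\theta,\rho\rangle$. Here the Lie derivatives are distributions on $O_1$, and we define $S_\psi$ by~\eqref{eq:series} in the same sense. The determinant of the limiting columns vanishes by dominated convergence.

The map $F\mapsto\sum_iF^{(i)}(0)s^{-i-1}$ takes convolutions of smooth functions to products in $\K$. With $Z:=\col(s^{-1}I_m,S_\sigma)$, it follows that
\[
\det\bigl[\langle\col(S_\psi,Z)e_{j_a},\rho_a\rangle\bigr]_{a=0}^q=0
\]
for all weights and indices. For $a=1,\ldots,q$, use those of Lemma~\ref{lem:steering}. The lower right block is then $s^{-1}M+O(s^{-2})$, which is invertible over $\K$. Its Schur complement vanishes for every $\rho_0$ and $j_0$. Hence there is a single row $K\in\K^{1\times q}$ such that
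\begin{equation}\label{eq:formal}
S_\psi=KZ\quad\text{on }O_1,
\end{equation}
coefficient by coefficient. Every coefficient of $KZ$ is analytic on $\X$.

Next we prove regularity. By~\eqref{eq:formal} and~\eqref{eq:binomial}, for each generator $X$ of $\mathfrak L$, the distribution $L_X\psi$ is the restriction of a function $\theta_X$ that is analytic on $\X$. This property extends to all $X\in\mathfrak L$, since $L_{[X,X']}\psi=L_X\theta_{X'}-L_{X'}\theta_X$. Near every point, $n$ fields of $\mathfrak L$ form a basis. The distributional gradient of $\psi$ is therefore analytic on $O_1$, and $\psi$ has an analytic representative there.

Finally we extend this representative. Any $n+1$ vectors $\col(X,\theta_X)$, $X\in\mathfrak L$, have zero determinant on $O_1$, and thus on $\X$. Since the fields span $\R^n$ everywhere, there is a unique analytic one-form $\Omega$ on $\X$ with $\Omega(X)=\theta_X$ for all $X\in\mathfrak L$. It equals $\dd\psi$ on $O_1$, so it is closed on $\X$. As $\X$ is simply connected, $\Omega$ has an analytic primitive $\bar\psi$ that agrees with $\psi$ on $O_1$. By analyticity, $S_{\bar\psi}=KZ$ on $\X$. Modulo constants, this is a combination over $\K$ of the entries of $\bar S_\sigma$, which lie in $\mathcal M$. Therefore $\bar\psi-\bar\psi(0)\in\V$.
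\end{proof}

\begin{proposition}[Error and distance from $\V$]\label{prop:distance}
Every bounded Borel function $\psi$ on $\Reach$ satisfies
\[
\min_c\norm{\psi-c^\top\Psi_\star}_\Reach\lesssim\Err_0(\psi)\le\min_c\norm{\psi-c^\top\Psi_\star}_\Reach.
\]
In particular, the recoverable observables are exactly the restrictions of $\R+\V$ to $\Reach$.
\end{proposition}

\begin{proof}
The upper bound follows from~\eqref{eq:trivial}, because $\Err_0$ vanishes on $\V$. If the lower bound fails, there are functions $\psi_\ell$ at uniform distance one from $\R+\V$, and linear estimates of them with biases $\beta_\ell\to0$. After subtracting the nearest element of $\R+\V$, we may assume that $\sup_\Reach|\psi_\ell|=1$. A subsequence converges weak-$*$ in $L^\infty(O_2)$ to some $\psi$.

Fix $q+1$ experiments and form the determinant~\eqref{eq:determinant} for $\psi_\ell$. By~\eqref{eq:ensemble}, its first row differs from a convolution combination of the other rows by $O(\beta_\ell)$, uniformly in time. The other rows do not depend on $\ell$. The determinant is thus $O(\beta_\ell)$, however large the kernels are. Moreover, $\Delta_a\psi_\ell\to\Delta_a\psi$ pointwise and boundedly. Hence $\psi$ satisfies~\eqref{eq:determinant}.

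By Lemma~\ref{lem:determinant}, $\psi$ agrees almost everywhere on $O_1$ with some $\bar\psi\in\R+\V$. The test functions that define $|\cdot|_*$ form a precompact subset of $L^1(O_1)$, so $|\psi_\ell-\bar\psi|_*\to0$. Lemma~\ref{lem:weak} now gives
\[
1\le\norm{\psi_\ell-\bar\psi}_\Reach\lesssim\Err_0(\psi_\ell)+|\psi_\ell-\bar\psi|_*\longrightarrow0,
\]
which is a contradiction.
\end{proof}

\subsection{Recovery under measurement noise}

\begin{theorem}[Least error of linear estimation]\label{thm:main}
Let Assumptions~\ref{ass:system} and~\ref{ass:region} hold, and let $\Psi_\star$ and $\alpha_i$ be as in Lemma~\ref{lem:exponents}, so that $N_\star\le(p+1)n$. For every bounded Borel function $\psi:\Reach\to\R$ and every $0\le\varepsilon<1$,
\begin{equation}\label{eq:main}
\Err_\varepsilon(\psi)\asymp\min_{c\in\R^{N_\star}}\Bigl\{\norm{\psi-c^\top\Psi_\star}_\Reach+\sum_{i=1}^{N_\star}\varepsilon^{\alpha_i}|c_i|\Bigr\},
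\end{equation}
with constants independent of $\psi$ and $\varepsilon$. For each $\varepsilon>0$, one time-invariant filter, initialized from $\Psi_\star(x(0))$, attains the upper bound for all $\psi$ through affine readouts. Its order is bounded independently of $\varepsilon$.
\end{theorem}

\begin{proof}
For the upper bound, apply~\eqref{eq:uio} with the kernels of Lemma~\ref{lem:exponents} to each entry of $\Psi_\star$. This gives a vector $\hat z$ whose $i$th entry has error $\lesssim\varepsilon^{\alpha_i}$. The readout $c^\top\hat z+c_0$, with the best $c$ and $c_0$, satisfies the bound. The case $\varepsilon=0$ is Proposition~\ref{prop:distance}.

For the lower bound, take any linear estimate with bias $\beta$ for $\psi$. Proposition~\ref{prop:distance} gives $c$ with $\norm{\psi-c^\top\Psi_\star}_\Reach\lesssim\beta$. After a constant is added to $k_0$, the same estimate has bias $\lesssim\beta$ for $c^\top\Psi_\star$. Apply~\eqref{eq:steered} to this observable with $\omega=\col(0,\omega_d)$. By~\eqref{eq:realization} and the definition of $\Lambda$,
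\[
\sum_a\Delta_a(c^\top\Psi_\star)=P_c*\omega_d,\qquad\Lambda*\omega=k_y*G*\omega_d.
\]
The supremum over $\norm{\omega_d}_\infty\le\eta$ gives $\norm{P_c-k_y*G}_{L^1(0,\tau)}\lesssim\beta$. Consequently,
\[
\norm{\psi-c^\top\Psi_\star}_\Reach+J_\tau(c)\lesssim\beta+\sqrt\varepsilon\,\norm{k_y}_{L^2(0,T)}.
\]
Apply Lemma~\ref{lem:exponents} with $t=\tau$ and take the infimum over estimates.
\end{proof}

The first term in~\eqref{eq:main} is an error that no observer order or gain removes. The second is the cost of noise on the recoverable part. For a scalar output, the exponents can be read from Lie derivatives. Let $\nu(\psi)$ be the least $i\ge1$ for which $L_gL_f^{i-1}\psi$ is not constant, with $\nu(\psi)=\infty$ if there is none.

\begin{corollary}[Scalar output]\label{cor:scalar}
Let $p=1$, and let $\psi\in\V$ with $\nu(h)$ and $\nu(\psi)$ finite. With constants that may depend on $\psi$,
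\[
\Err_\varepsilon(\psi)\asymp\varepsilon^\alpha,\qquad\alpha=\min\Bigl\{\frac12,\frac{\nu(\psi)}{2\nu(h)+1}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Write $\psi=c^\top\Psi_\star$. Using this $c$ in the preceding proof gives $J_\tau(c)\lesssim\Err_\varepsilon(\psi)\lesssim J_T(c)$. Here $r=1$, and $s\bar S_\sigma$ begins with a nonzero coefficient of $s^0$. By~\eqref{eq:factor}, $G$ and $P_c$ have relative degrees $\nu(h)$ and $\nu(\psi)$. The first nonzero derivative $\xi^{(l-1)}(0)$ therefore has $l=\nu(\psi)$, and~\eqref{eq:scalar} gives the result.
\end{proof}

\begin{corollary}[Observability limitation of a large lift]\label{cor:whitened}
There is $\gamma>0$, depending only on the system and the operating region, with the following property. Let $\Psi:\Reach\to\R^N$ be bounded and Borel, with covariance $I_N$ under some probability measure $\mu$ on $\Reach$. For every $\varepsilon$, every vector $\hat z$ of linear estimates satisfies
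\begin{equation}\label{eq:whitened}
\sup\mathbb E\norm{\hat z-\Psi(x(T))}_2^2\ge\gamma\,(N-N_\star)\ge\gamma\bigl(N-(p+1)n\bigr),
\end{equation}
where the supremum is over admissible trajectories.
\end{corollary}

\begin{proof}
Let $\Pi$ be the projection onto $\R+\V$ given by interpolation at a fixed unisolvent set of $N_\star+1$ points of $\Reach$. It is bounded in the uniform norm, so Proposition~\ref{prop:distance} gives $\sup_\Reach|\psi-\Pi\psi|\lesssim\Err_0(\psi)$. Denote the left side of~\eqref{eq:whitened} by $\beta^2$. For every unit vector $\lambda$, we have $\Err_0(\lambda^\top\Psi)\le\beta$. Hence $\norm{\Psi(x)-\Pi\Psi(x)}_2\lesssim\beta$ for all $x\in\Reach$.

The function $\lambda^\top\Pi\Psi$ is constant for $\lambda$ in a subspace of dimension at least $N-N_\star$. For a unit vector in that subspace, $\int|\lambda^\top(\Psi-\Pi\Psi)|^2\dd\mu$ is at least the variance of $\lambda^\top\Psi$, which is one. Summing over an orthonormal basis gives $N-N_\star\lesssim\beta^2$.
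\end{proof}

Corollary~\ref{cor:whitened} is a counterpart, for observability, of the controllability rank bound of \citet[Corollary~1]{bartzioka2026}. It needs no exactness of the lifted model. A nonsingular nominal Gramian predicts errors of order $\sqrt\varepsilon$ in all $N$ directions, whereas~\eqref{eq:whitened} holds even without noise. If a window encoder stays within $\delta_{\rm e}$ of such a state-based lift, the triangle inequality bounds the root-mean-square error of tracking its code below by $\sqrt{\gamma(N-N_\star)}-\delta_{\rm e}$ for $N\ge N_\star$.

\section{Time-invariant observers and output-feedback control}
\label{sec:control}

In this section there is no noise, and all trajectories start from $x(0)=0$. Signals are extended by zero to negative times. A time-invariant linear observer started from zero produces $\hat\psi=k_y*y+k_u*u$. By~\eqref{eq:realization}, this equals $\Lambda*w$, with $\Lambda$ as in~\eqref{eq:pair}.

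\subsection{A test with finitely many trajectories}

For admissible inputs $u_0,\ldots,u_q$ with trajectories $x^0,\ldots,x^q$, define
\begin{equation}\label{eq:D}
D:=\cdet\bigl[\col(\psi(x^a),w(x^a,u_a))\bigr]_{a=0}^q\in L^1(0,T),
\end{equation}
and let $D_a$ be the cofactors of the first row.

\begin{proposition}[Finite test]\label{prop:test}
Let $\psi$ be analytic on $\X$ with $\psi(0)=0$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\psi\in\V$.
\item[(ii)] There are a polynomial $R_\psi\ne0$ and polynomial rows $R_y,R_u$ such that $R_\psi(\frac{\dd}{\dd t})\psi(x)=R_y(\frac{\dd}{\dd t})y+R_u(\frac{\dd}{\dd t})u$, as distributions on $(-\infty,T)$, for every admissible input.
\item[(iii)] $D=0$ for all piecewise-constant admissible inputs $u_0,\ldots,u_q$.
\end{enumerate}
Whenever $D\ne0$, every time-invariant linear observer satisfies
\begin{equation}\label{eq:certificate}
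\max_{0\le a\le q}\norm{\psi(x^a)-\hat\psi_a}_{L^1(0,T)}\ge\frac{\norm D_{L^1(0,T)}}{\sum_a\norm{D_a}_{L^1(0,T)}},
\end{equation}
where $\hat\psi_a$ is its output on the $a$th trajectory.
\end{proposition}

\begin{proof}
Subtracting $\Lambda*w$ from the first row gives $D=\sum_a(\psi(x^a)-\hat\psi_a)*D_a$, which proves~\eqref{eq:certificate}.

Suppose that $\psi=c^\top\Psi_\star$. Since $G$ has full column rank, $P_c=KG$ for a rational row $K$. By~\eqref{eq:realization}, $\psi(x)-Ky$ is then a rational function of $s$ applied to $u$. Clearing denominators gives (ii).

If (ii) holds, apply the causal inverse of $s^lR_\psi(s)$ for a large $l$. This expresses $s^{-l}*\psi(x)$ as a convolution combination of the entries of $w$, with kernels independent of the input. Hence $s^{-l}*D=0$, and (iii) follows.

Suppose that (iii) holds. By density in $L^1$, $D=0$ for all admissible inputs. Take $q+1$ experiments $(\rho_a,v_a)$ and $q+1$ points of $O_1$. Reach the $a$th point at time $t_0$, and continue either with $v_a$, extended by zero, or with zero. By multilinearity, the determinant of the differences between the two continuations vanishes on $[0,T]$. Each column is zero before $t_0$. After these delays are removed, the determinant vanishes up to time $T-(q+1)t_0=t_0\ge\tau$. Integrating the points against the weights $\rho_a$ gives~\eqref{eq:determinant}. Lemma~\ref{lem:determinant}, analyticity, and $\psi(0)=0$ now imply (i).
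\end{proof}

Thus, for an analytic observable outside $\R+\V$, at most $m+p+1$ fixed trajectories with piecewise-constant inputs bound the error of all time-invariant linear observers away from zero. The bound involves no lifted model other than $\Psi_\star$ and no optimization over gains.

\subsection{Recovery of a state feedback}

Let $\pi:\X\to\R^m$ be analytic with $\pi(0)=0$. We compare the two loops
\begin{equation}\label{eq:loops}
u=\pi(x)+v\qquad\text{and}\qquad u=k_y*y+k_u*u+v,
\end{equation}
where $v$ is an external command and $k_y,k_u$ are strictly proper rational matrices. The second loop covers any linear gain applied to a finite-dimensional lifted observer. Its input is not saturated. A command is \emph{admissible} if the first loop produces an admissible trajectory. We say that $\pi$ is \emph{reproducible} if there is a sequence of filters such that, for every admissible command, the second loop eventually has a solution on $[0,T]$, and its signals $x$ and $1*u$ converge uniformly to those of the first loop.

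\begin{theorem}[Feedback laws reproducible by linear observers]\label{thm:feedback}
Under Assumptions~\ref{ass:system} and~\ref{ass:region}, an analytic feedback $\pi$ with $\pi(0)=0$ is reproducible if and only if all its components belong to $\V$.
\end{theorem}

\begin{proof}
Suppose that the components belong to $\V$, and estimate them by~\eqref{eq:uio} at each time. The error $\pi(x)-\hat\pi$ is the convolution of $d$ with a kernel whose $L^1(0,T)$ norm $\beta$ can be made arbitrarily small, by Lemma~\ref{lem:exponents}. Fix an admissible command and a compact neighbourhood in $\X$ of the trajectory of the first loop. As long as the state of the second loop stays in this neighbourhood and $|\pi(x)-\hat\pi|\le1$, the signal $d$ is bounded independently of the filter. The estimation error is then $O(\beta)$. By Gronwall's inequality, so is the difference between the two states. For small $\beta$, neither restriction is reached before time $T$, and both $x$ and $u$ converge uniformly.

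Conversely, let $\pi$ be reproducible. Every admissible input $u_a$ is generated in the first loop by the command $v_a=u_a-\pi(x^a)$. In the second loop, the $i$th component of the estimate satisfies $1*\hat\pi_i=\Lambda*(1*w)$, where $\Lambda$ depends on the filter but not on the command. The determinant with rows $1*\hat\pi_i$ and $1*w$, formed from $q+1$ commands, therefore vanishes. Now $1*\hat\pi=1*u-1*v$ and $1*w=\col(1*u,\sigma(x))$ converge uniformly along the sequence of filters. In the limit, $s^{-q-1}*D=0$, where $D$ is~\eqref{eq:D} for $\psi=\pi_i$. Proposition~\ref{prop:test} gives $\pi_i\in\V$.
\end{proof}

The reproducible laws thus form a space of dimension at most $m(p+1)n$. A linear gain on a freshly encoded lifted state is not subject to this restriction, because the encoder acts nonlinearly on the measurements.

\section{Examples}
\label{sec:examples}

\subsection{A system that attains the dimension bound}

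For any $n,p\ge1$, consider on $\X=\R^n$ the single-input system
\[
\dot x_i=x_{i+1}\quad(i<n),\qquad\dot x_n=x_1^2+u,\qquad h_1=x_1,\qquad h_l=x_1^{l+1}\quad(2\le l\le p).
\]
The fields $\ad_f^ig$, $i<n$, are the coordinate vectors up to sign, so Assumption~\ref{ass:system} holds. Applying~\eqref{eq:closure} repeatedly to $h_1$ shows that $x_1,\ldots,x_n$ and $x_1^2$ belong to $\V$. Further applications give
\[
L_f^i(x_1^l)\in\V,\qquad0\le i<n,\quad1\le l\le p+1.
\]
This polynomial is homogeneous of degree $l$, and the last variable that it contains is $x_{i+1}$. These $(p+1)n$ functions are therefore independent, and the bound of Proposition~\ref{prop:dimension} is attained.

\subsection{Controlled Duffing oscillator}

The oscillator studied by \citet{bartzioka2026} is
\begin{equation}\label{eq:duffing}
\dot x_1=x_2,\qquad\dot x_2=x_1-4x_1^3-0.5x_2+0.5u,\qquad y=x_1,\qquad|u|\le1.
\end{equation}
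The fields $g$ and $\ad_fg$ are constant and independent. The function $x_2^2/2+x_1^4-x_1^2/2$ is coercive, and its derivative along trajectories is at most $1/8$. Our assumptions therefore hold on $\X=\R^2$, for every $T$ and every compact connected $\X_0$ that contains the origin.

\begin{proposition}[Linear observers and window encoders for the Duffing system]\label{prop:duffing}
For~\eqref{eq:duffing}, the following statements hold.
\begin{enumerate}
\item[(a)] $\V=\operatorname{span}\{x_1,x_2,x_1^3,x_1^2x_2\}$, and
\[
\Err_\varepsilon(x_1)\asymp\varepsilon^{4/9},\quad\Err_\varepsilon(x_2)\asymp\varepsilon^{3/9},\quad\Err_\varepsilon(x_1^3)\asymp\varepsilon^{2/9},\quad\Err_\varepsilon(x_1^2x_2)\asymp\varepsilon^{1/9}.
\]
\item[(b)] The zero-input output prediction $h\circ\varphi_0^t$ has $\Err_0(h\circ\varphi_0^t)>0$ for all $t>0$ outside a discrete set.
\item[(c)] A nonlinear function of the input and the noisy output on a fixed short window estimates every Lipschitz observable with root-mean-square error $O(\sqrt\varepsilon)$, uniformly over admissible trajectories and without using $x(0)$.
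\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $L_gx_1=0$, $L_gx_2=0.5$, and $L_gx_1^3=0$. Starting from $h=x_1$, rule~\eqref{eq:closure} gives $x_2$, then $x_1^3$, and then $x_1^2x_2$ as elements of $\V$. They span $\V$, since $N_\star\le4$. Because $L_g(x_1^2x_2)=0.5x_1^2$ is not constant, the four functions have $\nu=4,3,2,1$. Corollary~\ref{cor:scalar} gives the rates.

(b) The derivative $\partial_{x_1}\partial_{x_2}^2$ at the origin vanishes on $\R+\V$, and in particular on $L_f^ih$ for $i\le3$. The polynomial $L_f^4h$ contains the term $-24x_1x_2^2$. This derivative of $h\circ\varphi_0^t$ is therefore $-2t^4+O(t^5)$. It is analytic in $t$, so its zeros are isolated. For all other $t$, the analytic function $h\circ\varphi_0^t$ cannot agree on $\Reach$ with an element of $\R+\V$. Apply Proposition~\ref{prop:distance}.

(c) For a known input and a terminal state $x\in\Reach$, integrate~\eqref{eq:duffing} backwards. Let $H_u(x)\in\R^2$ contain the averages of the output over $[T-b,T]$ and $[T-2b,T-b]$. The difference of two outputs solves a second-order linear equation with uniformly bounded coefficients. If the terminal states differ by $\xi$, the averages therefore differ by
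\[
\col(\xi_1-b\xi_2/2,\ \xi_1-3b\xi_2/2)+O(b^2|\xi|).
\]
The linear part has smallest singular value of order $b$. For a fixed small $b$, it follows that $|H_u(x)-H_u(x')|\gtrsim|x-x'|$, uniformly in $u$. Let $\hat x$ be a measurable choice of the point of $\Reach$ whose averages are closest to the measured ones. Then $|H_u(\hat x)-H_u(x(T))|$ is at most twice the norm of the noise in the averages, each of which has variance $\varepsilon/b$. Hence $\mathbb E|\hat x-x(T)|^2\lesssim\varepsilon$, and $\psi(\hat x)$ is the required estimate.
\end{proof}

Part (b) concerns the free response on which a linear predictive controller bases its plan. It applies to every lifted model and every initializing encoder. Together with (c), it establishes a worst-case separation between recursive linear estimation and re-encoding, in the direction observed by \citet{bartzioka2026}. It does not predict the size of the errors in their sampled experiments.

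The test of Proposition~\ref{prop:test} can also be carried out by hand. Take $\psi=x_2^3$, $\sigma=x_1^2x_2$, and a step input $u\equiv2\lambda$. The solution is odd in $\lambda$, and the coefficient of $\lambda^{2i+1}$ in $x_1$ is $O(t^{6i+2})$. Keeping the lowest power of $t$ in each coefficient gives
\[
x_1=\tfrac12\lambda t^2-\tfrac1{112}\lambda^3t^8+\cdots,\qquad
x_2^3=\lambda^3t^3-\tfrac3{14}\lambda^5t^9+\cdots,\qquad
d=\tfrac54\lambda^3t^4-\tfrac{33}{112}\lambda^5t^{10}+\cdots.
\]
Using $t^i*t^l=\frac{i!\,l!}{(i+l+1)!}t^{i+l+1}$, we obtain for three steps
\[
D(t)=\pm\frac{45}2\,\frac{9!}{15!}\,\det\bigl[\col(\lambda_a,\lambda_a^3,\lambda_a^5)\bigr]_{a=0}^2\;t^{15}+O(t^{16}).
\]
Any three nonzero steps of different magnitudes therefore give a positive bound~\eqref{eq:certificate} for $x_2^3$, valid for time-invariant linear observers of all orders.

\section{Conclusions}
\label{sec:conclusions}

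For analytic, strongly accessible control-affine systems, the plant determines a largest lift that linear observers can recover on a finite horizon. It has at most $(p+1)n$ coordinates. Up to constants, the least worst-case error for any observable is obtained by approximating that observable in this lift and treating the remaining nonlinearity as an unknown input. The same lift determines the analytic state feedbacks that unsaturated linear observers can reproduce. Optimizing a nominal Gramian may change finite errors, but it cannot enlarge the recoverable space or improve the noise exponents.

The lower constant in Theorem~\ref{thm:main} comes from a compactness argument and may be small for a weakly nonlinear plant. The theorem takes the worst case over all measurable inputs, and does not treat a fixed hold period or a prescribed input distribution. Its lower bound applies to stable observers, but the filter in the upper bound uses the initial state and need not be stable on an infinite horizon. Strong accessibility cannot simply be omitted, since every function of an unactuated subsystem is determined by the initial state. The corresponding limits for observers with input-dependent gains, and for loops in which input constraints are active, remain open.

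\end{document}
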